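# The Resolution Limit of Rare Probability Estimation under Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of rare probabilities rely on the symbols seen once or twice, and these are the first to be discarded from count data. We determine what can be inferred, in the multiplicative sense, from a heavy-tailed sample of size $n$ once every symbol seen fewer than $k$ times has been deleted. Under regular variation, the missing mass and the other rare probabilities have strongly consistent estimators if $k=O(\sqrt{\log n})$. Otherwise they cannot be estimated even within a constant factor. More generally, the rare probabilities of a sample of size $N$ can be estimated if and only if $N=O(n(k+\log n)/k^2)$. Behind this lies a resolution limit, which we compute exactly when $k\to\infty$, in a class of heavy tails that need not vary regularly. If $e^L$ symbols survive the deletion, the tail of the distribution can be learned down to probability $\rho/n$ and no further, where
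$$\rho=L\,\theta^2\sec^2\theta/\pi^2,\qquad \theta\sec^2\theta+\tan\theta=2\pi k/L .$$
The estimators do not need the tail index. The impossibility results hold even when it is known.

**Keywords:** Rare events, missing mass, count cutoffs, regular variation, phase transition

## 1. Introduction

The evidence about rare events is the most fragile part of a data set. The Web 1T corpus omits the $n$-grams that occur fewer than 40 times (Brants and Franz, 2006). In microbial surveys, the smallest counts are distrusted because sequencing errors produce them. Small counts are also routinely suppressed to protect privacy. When the rare observations are gone, how much can still be said about rare events?

Let $X_1,X_2,\dots$ be independent draws from an unknown distribution $P=(p_1,p_2,\dots)$. Write $C_{n,j}$ for the number of times symbol $j$ occurs in the first $n$ draws. The *occupancy numbers* and the *rare probabilities* are
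$$K_{n,r}:=\sum_j\mathbf 1\{C_{n,j}=r\},\qquad M_{n,r}:=\sum_jp_j\mathbf 1\{C_{n,j}=r\},$$
and $M_{n,0}$ is the missing mass. The estimator of Good (1953) for $M_{n,r}$ is $(r+1)K_{n,r+1}/n$. It cannot be formed without the small counts.

Ohannessian and Dahleh (2012) proposed judging such estimators by their ratio to the truth, and proved that the ratio tends to one for regularly varying heavy tails. They also introduced two-stage estimators, modeled on extreme value theory, which first estimate the tail index and then extrapolate. They asked what is gained by using regular variation explicitly, and called for necessary conditions for rare probability estimation. Their construction suggests that the small counts may be dispensable, since the index can be read from larger counts. But regular variation only controls extrapolation across a bounded ratio of scales, so this argument stops at bounded cutoffs.

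We give necessary and sufficient conditions for this kind of extrapolation. Suppose that we see only $n$ and the $K_{n,r}$ with $r\ge k$, and let $L$ be the logarithm of the number of symbols that remain. These symbols typically have probability of order $k/n$. Nevertheless, their counts determine the distribution down to probability $\rho(k,L)/n$, which is about $k^2/(nL)$ when $k\ll L$. We find $\rho$ exactly, for all ratios $k/L$. We then show that regular variation moves this limit by any bounded factor, and by no more. In particular, the critical cutoff for the missing mass has order $\sqrt{\log n}$.

Earlier theory concerns complete samples. Ben-Hamou et al. (2017) extended the range of multiplicative consistency, while Mossel and Ohannessian (2019) and Ayed et al. (2018) showed that it cannot hold for all distributions. The scale $1/(n\log n)$ for complete samples is due to Valiant and Valiant (2017) and Orlitsky et al. (2016), with refinements by Polyanskiy and Wu (2019), Hao and Li (2020) and Eriksson (2026). We do not claim that scale as new: for $k=1$, the positive half of our Theorem 6 is close to what the bias bounds of Orlitsky et al. give. Favaro and Naulet (2023) extrapolate much further under a strong second-order condition, and our converse shows that some such condition is needed. For missing small counts, the methods known to us are model-based or empirical extrapolations (Wang et al., 2007; Chiu and Chao, 2016; Willis, 2016). We know of no earlier characterization of what is recoverable in that setting.

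We borrow several ideas. Polyanskiy and Wu, and Eriksson, combine duality with complex analysis in the unseen species problem. Favaro and Naulet use Poisson process priors for lower bounds. Mossel and Ohannessian perturb a distribution at infinitely many scales, and Ayed et al. extract one bad distribution from a prior by Fatou's lemma. The quadratic dependence on $k$ is a relative of the theorem of Lorentz (1977) on polynomials with a high-order zero. The outer function used in our estimator is a standard device of weighted approximation (Saff and Totik, 1997).

Section 2 sets up the problem and Section 3 states the main results. Section 4 solves the extremal problem that produces $\rho$, and Section 5 constructs the estimators. Section 6 is a summary. Appendix A collects tools, and Appendix B contains the proofs, arranged by section.

**Notation.** We write $f\sim g$ when $f/g\to1$, and $f\asymp g$ when $f/g$ stays between positive constants. Logarithms are natural unless a base is shown. The constants $c,C$ may change from line to line. We put $K_{n,\ge m}:=\sum_{r\ge m}K_{n,r}$ and $\pi_r(x):=e^{-x}x^r/r!$.

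## 2. Truncated Tables and Heavy-Tailed Distributions

Throughout, the cutoff $k=k_n\ge1$ is a deterministic sequence of integers with $k_n=n^{o(1)}$.

**Definition 1 (Table, consistency)** *The* table *is $T_n:=(n,K_{n,k},K_{n,k+1},\dots)$. An* estimator *is a sequence of functions of $T_n$. It is* consistent *if its ratio to the target tends to one in probability, and* strongly consistent *if this happens almost surely.*

The table includes $n$, so it reveals the total number of deleted observations. Our impossibility results take this into account.

Following Karlin (1967), we describe $P$ by its tail function
$$\nu(x):=\#\{j:p_j\ge x\}.$$

**Definition 2 (Heavy tails)** *Let $\alpha\in(0,1)$. The class $\mathcal R_\alpha$ of* regularly varying *distributions consists of those with $\nu(x/c)/\nu(x)\to c^\alpha$ as $x\downarrow0$, for all $c>0$. The class $\mathcal E_\alpha$ consists of those with $\log\nu(x)\sim\alpha\log(1/x)$ for which there exist $0<a_1\le a_2<\infty$ such that*
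$$c^{a_1}\le\liminf_{x\downarrow0}\frac{\nu(x/c)}{\nu(x)}\le\limsup_{x\downarrow0}\frac{\nu(x/c)}{\nu(x)}\le c^{a_2}\qquad\text{for all }c\ge1. \tag{1}$$

Condition (1) is extended regular variation (Bingham et al., 1987). It lets the local exponent of the tail fluctuate forever. We have $\mathcal R_\alpha\subset\mathcal E_\alpha$, and in both classes $\nu(x')\sim\nu(x)$ whenever $x'\sim x\to0$. We use the following known facts.

**Proposition 3 (Karlin, 1967; Gnedin et al., 2007; Ohannessian and Dahleh, 2012)** *If $P\in\mathcal R_\alpha$, then $\sum_{p_j\le x}p_j\sim\frac{\alpha}{1-\alpha}x\nu(x)$ as $x\downarrow0$. Moreover, almost surely, $K_{n,\ge1}\sim\Gamma(1-\alpha)\nu(1/n)$ and, for each $r\ge0$,*
$$M_{n,r}\sim\frac{\alpha\Gamma(r+1-\alpha)}{r!}\,\frac{\nu(1/n)}{n}. \tag{2}$$

In both classes the table lists $n^{\alpha+o(1)}$ symbols when $k_n\to\infty$ (Lemma 15). The quantity $L$ of the introduction is therefore asymptotic to $\alpha\log n$.

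## 3. The Resolution Limit

**Definition 4 (Resolution)** *For $k\ge1$ and $L>0$, define $\theta\in(0,\pi/2)$ and $\rho$ by*
$$\theta\sec^2\theta+\tan\theta=\frac{2\pi k}{L},\qquad \rho(k,L):=\frac{L\,\theta^2\sec^2\theta}{\pi^2}. \tag{3}$$

The ratio $\rho/k=2\theta^2/\big(\pi(\theta+\sin\theta\cos\theta)\big)$ increases from $0$ to $1$ with $\theta$. Hence $\rho<k$, and $\rho$ is continuous and strictly decreasing in $L$. Also,
$$\rho\sim\frac{k^2}{L}\ \text{ as }\frac kL\to0,\qquad \rho\sim k\ \text{ as }\frac kL\to\infty,\qquad \rho\asymp\frac{k^2}{k+L}. \tag{4}$$
Since $\rho/k$ is a continuous function of $k/L$ with these asymptotics, $\rho(k,L')/\rho(k,L)\to1$ uniformly as $L'/L\to1$.

**Theorem 5 (Exact limit)** *Let $\alpha\in(0,1)$, $k_n\to\infty$ and $x_n\to0$. If*
$$\liminf_{n\to\infty}\frac{n\,x_n}{\rho(k_n,\alpha\log n)}\ge1, \tag{5}$$
*then an estimator of $\nu(x_n)$, constructed without knowledge of $\alpha$, is strongly consistent for every $P\in\mathcal E_\alpha$. If (5) fails, no estimator of $\nu(x_n)$ is consistent for every $P\in\mathcal E_\alpha$.*

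Under regular variation the constant disappears but the scale remains. The next result allows bounded cutoffs, including complete samples.

**Theorem 6 (Rare probabilities)** *Fix $r\ge0$ and integers $N_n\to\infty$. If*
$$N_n=O\!\left(\frac{n\,(k_n+\log n)}{k_n^2}\right), \tag{6}$$
*then a single estimator of $M_{N_n,r}$ is strongly consistent for every $P\in\bigcup_\alpha\mathcal R_\alpha$. If (6) fails, then for every $\alpha\in(0,1)$ and every estimator $\hat M_n$ there is a $P\in\mathcal R_\alpha$ such that*
$$\limsup_{n\to\infty}\ \Pr\Big\{\hat M_n/M_{N_n,r}\notin[1/A,A]\Big\}\ge\tfrac12\qquad\text{for every }A>1 .$$

**Proof sketch** The positive halves are Propositions 10 and 11. For the negative halves, we dualize Theorem 8 below. This shows that a change to the distribution below the limit can be canceled, as far as the table is concerned, by a vanishingly small correction. We insert or omit such changes independently at infinitely many scales. This produces a single distribution on which the estimator fails infinitely often. ■

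**Corollary 7**

*(i) Over $\mathcal R_\alpha$, the missing mass $M_{n,0}$ can be estimated consistently if and only if $k_n=O(\sqrt{\log n})$. The same holds for each $M_{n,r}$.*

*(ii) Over $\mathcal R_\alpha$ and with no cutoff, $M_{N_n,r}$ can be estimated consistently if and only if $N_n=O(n\log n)$.*

*(iii) Let $m_n\to\infty$ with $m_n\le k_n$. Over $\mathcal E_\alpha$, the count $K_{n,\ge m_n}$ can be estimated consistently if and only if $\liminf m_n/\rho(k_n,\alpha\log n)\ge1$.*

Part (iii) says which deleted rows of the cumulative table can be restored. For example, when $k=L$ we have $\rho\approx0.48\,k$, so slightly more than half of them can be.

## 4. What a Linear Statistic Can See

A *$k$-filter* is a bounded real sequence $g=(g_r)_{r\ge0}$ with $g_r=0$ for $r<k$. Its *response* is the entire function $G(z):=\sum_rg_r\pi_r(z)$. With $\|g\|:=\sup_r|g_r|$, we have
$$|G(z)|\le\|g\|\,e^{|z|-\operatorname{Re}z}=\|g\|\,e^{2(\operatorname{Im}\sqrt z)^2}. \tag{7}$$
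A bounded real sequence is a $k$-filter exactly when its response vanishes to order at least $k$ at the origin.

Under Poisson sampling, the statistic $\sum_rg_rK_{n,r}$ has mean $\sum_jG(np_j)$ and standard deviation at most about $\|g\|e^{L/2}$. The quantities to be estimated have size about $e^L$, so we can afford $\|g\|$ up to about $e^{L/2}$. The question is how close to the origin a bounded response can rise from $0$ to $1$ within this budget.

### 4.1. Below the Limit

Put $\gamma(y):=y\exp\big(2\frac{1-y}{1+y}\big)$. On $(0,1]$ this function increases strictly, with $\gamma(1)=1$ and $\gamma(y)\le e^2y$.

**Theorem 8** *There is an absolute constant $C$ with the following property. Let $k\ge1$, $L>0$, $q\ge0$ and $\rho=\rho(k,L)$. Every $k$-filter satisfies, for $0<y<1$,*
$$|G(y\rho)|\le C^q\,\gamma(y)^k\,\max\Big\{\sup_{x\ge\rho}(\rho/x)^q|G(x)|,\ \ e^{-L/2}\|g\|\Big\}. \tag{8}$$

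**Proof sketch** We compose $G$ with an explicit analytic function on the upper half-plane and apply the Poisson–Jensen inequality. One part of the boundary is sent into $[\rho,\infty)$, and on the rest we use (7). Equation (3) says that the growth allowed by (7) is exactly offset by the zero of order $k$. ■

### 4.2. Above the Limit

We call a sequence of functions $H_n$ on $(0,\infty)$ a *soft step of order $k_n\to\infty$* if
$$|H_n(y)|\le\min\{2,(Cy)^{k_n}\}$$
and $H_n(y)\to\mathbf 1\{y>1\}$ uniformly on compact subsets of $(0,\infty)\setminus\{1\}$.

**Theorem 9** *There are $k$-filters $g^{k,L}$, for $k\ge1$ and $L\ge1$, with*
$$\|g^{k,L}\|\le C(k+L)^2e^{L/2},$$
*such that for any $k_n\to\infty$ and any $L_n\ge1$, the functions $y\mapsto G^{k_n,L_n}\big(y\,\rho(k_n,L_n)\big)$ form a soft step of order $k_n$.*

**Proof sketch** The response $\cos(w\sqrt x)$ costs about $e^{w^2/8}$. We superpose such responses, damping the frequencies $|w|>2\sqrt L$ by an outer function so as to stay within budget. Both the zero of order $k$ and the phase of the outer function push the step away from the origin. Together they place it exactly at $\rho$. ■

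## 5. Consistent Estimation from the Table

We first adapt linear statistics to a fixed sample size. Let $n':=n-n^{2/3}$, and let $\Pi$ be a Poisson variable of mean $n'$, independent of the sample. For a $k$-filter $g$, define
$$Y_n(g):=\mathbf E\Big[\mathbf 1\{\Pi\le n\}\sum_jg_{C_{\Pi,j}}\ \Big|\ (C_{n,j})_j\Big].$$
Given the counts and $\Pi\le n$, the variable $C_{\Pi,j}$ is hypergeometric and at most $C_{n,j}$. So $Y_n(g)$ is a linear combination of the $K_{n,r}$, $r\ge k$, with coefficients that do not depend on $P$. We take the budget from the data:
$$\hat L:=\max\Big\{1,\ \big\lfloor\log(1+K_{n,\ge k})-\sqrt{\log n}\big\rfloor\Big\}.$$

### 5.1. Estimating the Tail

**Proposition 10** *Let $k_n\to\infty$ and $x_n\to0$. Define $\hat\nu_n$ as follows.*

*(a) If $k>\log^2n$ or $nx_n\ge\rho(k,1)$, let $\hat\nu_n:=K_{n,\ge m}$ with $m:=\max\{k,\lceil nx_n\rceil\}$.*

*(b) Otherwise, let $L_n>1$ solve $\rho(k,L_n)=nx_n$, and let $\hat\nu_n:=Y_n(g^{k,L})$ with $L:=\min\{L_n,\hat L\}$.*

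*If $P\in\mathcal E_\alpha$ and (5) holds, then $\hat\nu_n\sim\nu(x_n)$ almost surely.*

### 5.2. Estimating Rare Probabilities

We keep the two stages of Ohannessian and Dahleh (2012), and insert a filter that brings us within a bounded factor of the target scale. The index estimator is
$$\hat\alpha:=\log_2\frac{K_{n,\ge m_0}}{K_{n,\ge2m_0}},\qquad m_0:=k+\lceil\log n\rceil,$$
replaced by $1/2$ if it is undefined or outside $(0,1)$. Constants no longer matter, so a simpler response suffices, and it works for bounded $k$ as well:
$$H_k(y):=\frac{4^k}{\binom{2k}{k}}\int_1^2\sin^{2k}(v\sqrt y)\,dv,\qquad I_k(\alpha):=\int_0^\infty H_k(y)\,\alpha y^{-1-\alpha}\,dy .$$

**Proposition 11** *Write $N=N_n$ and $m:=\max\{k,\lceil n/N\rceil\}$. Define $x'$ and $\hat\nu$ as follows.*

*(a) If $m\ge\log n$, let $x':=m/n$ and $\hat\nu:=K_{n,\ge m}$.*

*(b) Otherwise, let $\lambda:=\max\{n/N,\,8k^2/\hat L\}$, and let $g$ be the $k$-filter with response $H_k(x/\lambda)$. Let $x':=\lambda/n'$ and $\hat\nu:=Y_n(g)/I_k(\hat\alpha)$.*

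*If $P\in\mathcal R_\alpha$, $N_n\to\infty$ and (6) holds, then almost surely*
$$\frac{\hat\alpha\,\Gamma(r+1-\hat\alpha)}{r!}\cdot\frac{(Nx')^{\hat\alpha}\,\hat\nu}{N}\ \sim\ M_{N,r}.$$

## 6. Summary

A heavy-tailed count table with a growing cutoff $k$ determines the distribution down to probability $\rho(k,L)/n$, and no further. When $k\gg\log n$, this is the scale $k/n$ of the data, and deleted rows are essentially lost. When $k\ll\log n$, the table reaches below that scale by a factor of about $L/k$. Regular variation adds an arbitrary bounded factor and nothing more. This gives a necessary and sufficient condition for rare probability estimation in the framework of Ohannessian and Dahleh, in terms of both the cutoff and the target sample size.

The results are asymptotic, and we have not tuned the filters for moderate samples. Rates of convergence near the limit, and the effect of dependence between observations, remain open.

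## Appendix A. Preliminaries

### A.1. Linear Statistics

**Lemma 12** *Let $\mu$ be a finite complex measure on $[-b,b]$. Then $G(x)=\operatorname{Re}\int\cos(w\sqrt x)\,\mu(dw)$, $x\ge0$, is the response of a real sequence $g$ with*
$$\|g\|\le C(1+b)\int e^{w^2/8}\,|\mu|(dw).$$

**Proof** Let $e_r(w)/r!$ be the Taylor coefficients of $e^z\cos(w\sqrt z)$. It suffices to show that $|e_r(w)|\le C(1+|w|)e^{w^2/8}$, and to take $g_r=\operatorname{Re}\int e_r\,d\mu$. We have $e_0=1$. For $r\ge1$ and $z=re^{i\phi}$, put $y=\sqrt r\,|\sin(\phi/2)|$. Then $|e^z\cos(w\sqrt z)|\le\exp(r-2y^2+|w|y)$. Cauchy's formula and $r!\le e\sqrt r\,(r/e)^r$ give
$$|e_r(w)|\le e^{1+w^2/8}\cdot\frac{\sqrt r}{\pi}\int_0^\pi e^{-2(y-|w|/4)^2}\,d\phi .$$
If $r\le w^2$, the last factor is at most $|w|$. Suppose that $r>w^2$. On $[0,\pi/3]$ we have $dy/d\phi\ge\sqrt r/4$, so this range contributes $O(1)$ to that factor. On $[\pi/3,\pi]$ we have $y-|w|/4\ge\sqrt r/4$, and the contribution is at most $\sqrt r\,e^{-r/8}$. ■

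**Lemma 13** *For each $n$, let $\mathcal G_n$ be a deterministic set of at most $n$ $k_n$-filters. Put $\kappa_n:=1+\sum_j\sum_{r\ge k_n}\pi_r(n'p_j)$. Almost surely, for all large $n$ and all $g\in\mathcal G_n$,*
$$\Big|Y_n(g)-\sum_jG(n'p_j)\Big|\le C\|g\|\sqrt{\kappa_n}\,\log n .$$

**Proof** The variable $Y=\sum_jg_{C_{\Pi,j}}$ has mean $\sum_jG(n'p_j)$. Its terms are independent and bounded by $\|g\|$, with total variance at most $\|g\|^2\kappa_n$. Take $q=3\log n$. Bernstein's inequality gives $\|Y-\mathbf EY\|_{L^q}\le Cq\|g\|\sqrt{\kappa_n}$. Since $|Y|\le\|g\|\Pi$ and $\Pr\{\Pi>n\}\le e^{-cn^{1/3}}$, we also have $\|Y\mathbf 1\{\Pi>n\}\|_{L^q}\le\|g\|$ for large $n$.

Conditional expectation contracts $L^q$, so $\|Y_n(g)-\mathbf EY\|_{L^q}\le Cq\|g\|\sqrt{\kappa_n}$. By Markov's inequality, the deviation exceeds $e$ times this bound with probability at most $n^{-3}$. A union bound and the Borel–Cantelli lemma finish the proof. ■

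### A.2. Counting with Soft Steps

**Lemma 14** *If $P\in\mathcal E_\alpha$, $x_n\to0$, and $H_n$ is a soft step, then $\sum_jH_n(p_j/x_n)\sim\nu(x_n)$.*

**Proof** We compare $H_n(y)$ with $\mathbf 1\{y\ge1\}$ at $y=p_j/x_n$. Fix a small $\eta<1/(2C)$. By (1), for large $n$ the symbols with $|y-1|\le\eta$ or $y\ge1/\eta$ number at most $\epsilon(\eta)\nu(x_n)$, where $\epsilon(\eta)\to0$ as $\eta\to0$. The other symbols with $y\ge\eta$ number $O(\nu(x_n))$, and their errors are uniformly $o(1)$.

By (1), there is also a $D$ with $\nu(x/2)\le D\nu(x)$ for all small $x$. Splitting $y<\eta$ dyadically, the remaining symbols contribute at most
$$\nu(\eta x_n)\sum_{i\ge1}D^i2^{-ik_n}=o(\nu(x_n)).$$
Now let $\eta\to0$. ■

**Lemma 15** *Let $P\in\mathcal E_\alpha$, and let $m=m_n\to\infty$ be integers with $m=o(n)$. Then $K_{n,\ge m}\sim\nu(m/n)$ almost surely. Also, if $k_n\to\infty$, then $\kappa_n\sim\nu(k_n/n)$.*

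**Proof** A binomial or Poisson variable of mean $ym$ is at least $m$ with probability at most $(ym)^m/m!\le(ey)^m$. Together with Chebyshev's inequality, this shows that these probabilities form a soft step of order $m$. Lemma 14 gives the claim on $\kappa_n$, and also $\mathbf EK_{n,\ge m}\sim\nu(m/n)$.

For those $n$ with $m\le\sqrt n$, this mean is at least $n^{\alpha/2-o(1)}$. The indicators $\mathbf 1\{C_{n,j}\ge m\}$ are negatively associated, so Chernoff's bound applies to their sum (Dubhashi and Ranjan, 1998). The Borel–Cantelli lemma gives the claim.

For those $n$ with $m>\sqrt n$, fix $\eta>0$. Consider the event that some symbol with $np_j\ge(1+\eta)m$ has count below $m$, or some symbol with $np_j\le(1-\eta)m$ has count at least $m$. Its probability is at most $ne^{-c\eta^2m}+n/m!$, where the second term covers the symbols with $p_j<1/n$. This is summable. So eventually $\nu((1+\eta)m/n)\le K_{n,\ge m}\le\nu((1-\eta)m/n)$, and (1) completes the proof. ■

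## Appendix B. Proofs

### B.1. Proofs of Section 3

The positive halves of Theorems 5 and 6 are proved in B.3. Here we prove the negative halves from Theorem 8, which is proved independently in B.2.

Fix $\alpha<\beta\le1$ and $\eta>0$. In this subsection,
$$L:=\beta\log n,\qquad\rho:=\rho(k,L),\qquad\delta:=(\beta-\alpha)/8,\qquad t:=(1+\eta)n .$$
By (4), both $\rho$ and $1/\rho$ are $n^{o(1)}$. Constants may depend on $\alpha,\beta,\eta$ and on the function $f$ below. The first lemma hides a prescribed perturbation.

**Lemma 16** *Let $f$ be bounded and measurable, supported in a compact subset of $(0,1]$, with*
$$\int f(v)v^{-\alpha}\,dv=\int f(v)v^{1-\alpha}\,dv=0. \tag{9}$$
*Let $n\to\infty$ along a sequence, and let $\lambda=y_n\rho$ with $0<y_n<1$ and $\epsilon_n:=\gamma(y_n)^ky_n^{-\alpha}\to0$. Then for large $n$ there are functions $h_n$, supported in compact subsets of $(0,n^\delta]$, with $\sup_x|h_n(x)-f(x/\lambda)|\to0$, such that the numbers $d_r:=\int\pi_r(x)h_n(x)x^{-1-\alpha}dx$ satisfy*
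$$\sum_{r\ge k}|d_r|\le n^{-\beta/2+o(1)},\qquad\sum_{r\ge1}rd_r=\sum_{r\ge1}r^2d_r=0. \tag{10}$$

**Proof** Take $q=1+\beta/\delta$ and $B=C^q\gamma(y_n)^k$. Embed the finitely supported $k$-filters in $C_0[\rho,\infty)\oplus c_0$, with the maximum norm, by $g\mapsto\big((\rho/x)^qG(x),\,e^{-L/2}g\big)$. By Theorem 8, the functional $g\mapsto G(\lambda)$ has norm at most $B$. Extend it by the Hahn–Banach theorem, represent it by the Riesz theorem, and evaluate at the unit vectors. We obtain a signed measure $\chi$ on $[\rho,\infty)$ with
$$\int(u/\rho)^q\,|\chi|(du)\le B,\qquad\sum_{r\ge k}\Big|\pi_r(\lambda)-\int\pi_r\,d\chi\Big|\le Bn^{-\beta/2}.$$
Discard the part of $\chi$ above $n^\delta$. Its mass is at most $B(\rho n^{-\delta})^q\le Bn^{-\beta/2}$ for large $n$. The measure $\sigma:=\lambda^{-\alpha}(\delta_\lambda-\chi)$, where $\delta_\lambda$ is a point mass, then satisfies
$$\sum_{r\ge k}\Big|\int\pi_r\,d\sigma\Big|\le2C^q\epsilon_n\,\rho^{-\alpha}n^{-\beta/2}. \tag{11}$$

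Define $h_n(x):=\int f(x/u)\,u^\alpha\,\sigma(du)$. It has the stated support. Since $q\ge\alpha$,
$$|h_n(x)-f(x/\lambda)|\le\|f\|_\infty\int(u/\lambda)^\alpha\,|\chi|(du)\le C^q\|f\|_\infty\,\epsilon_n .$$
The substitution $x=vu$ gives
$$d_r=\int f(v)v^{-1-\alpha}\int\pi_r(vu)\,\sigma(du)\,dv .$$
For $v\le1$ we have the thinning identity
$$\pi_r(vu)=\sum_{j\ge r}\binom jrv^r(1-v)^{j-r}\pi_j(u).$$
So (11) remains true with $\pi_r(v\,\cdot)$ in place of $\pi_r$, which proves the first part of (10). The second part follows from (9), because $\sum_rr\pi_r(x)=x$ and $\sum_rr^2\pi_r(x)=x+x^2$. ■

**A random distribution.** Fix $w_0\in(0,1)$ with $\frac{\alpha}{1-\alpha}w_0^{1-\alpha}\le\eta/4$. Call a function $\psi$ on $(0,w_0]$ *admissible* if $\psi\ge1/2$ and $\int u^{-\alpha}\psi(u)\,du<\infty$. Take as weights the points of a Poisson process of intensity $\alpha u^{-1-\alpha}\psi(u)\,du$ on $(0,w_0]$, together with one extra weight equal to $1$. Their sum $S\ge1$ is finite almost surely, and dividing by $S$ gives a distribution $P$. By the strong law for Poisson processes, almost surely
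$$\nu(x)\sim V(Sx)\ \text{ as }x\downarrow0,\qquad V(u):=\int_u^{w_0}\alpha s^{-1-\alpha}\psi(s)\,ds. \tag{12}$$

Give each weight $u$ an independent Poisson count of mean $tu$. Let $\mathcal D_n$ consist of the resulting occupancy numbers of orders $r\ge k$, together with the total $\Pi_n$ of all the counts.

Given the weights and $\Pi_n$, the counts are those of $\Pi_n$ independent draws from $P$. Moreover $\Pi_n/t\to S$ in probability, so $\Pi_n\ge n$ with probability tending to one. On that event, keeping $n$ of the draws at random produces a table with the law of $T_n$. This step requires only $\mathcal D_n$, because deleted symbols stay deleted. We may therefore treat any estimator as a randomized function of $\mathcal D_n$, up to an event of vanishing probability.

**Lemma 17** *Let $h_n$ be as in Lemma 16. The total variation distance between the laws of $\mathcal D_n$ under $\psi$ and under $\psi+h_n(t\,\cdot)$ tends to zero, uniformly over all $\psi$ for which both functions are admissible.*

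**Proof** The count of the extra weight is independent of the other counts and has the same law in both cases, so we ignore it. The numbers $K_r$ of random weights with count $r\ge1$ are independent Poisson variables. Call their means $\Phi_r$ and $\Phi_r'$, so that $\Delta_r:=\Phi'_r-\Phi_r=\alpha t^\alpha d_r$. It suffices to compare the laws of $(K_r)_{r\ge k}$, and those of the independent variable $Z:=\sum_{r<k}rK_r$.

Put $R=8n^\delta$, which exceeds $k$ for large $n$. For $1\le r\le R$, admissibility gives
$$\min\{\Phi_r,\Phi'_r\}\ge\frac{\alpha t^\alpha}{2}\int_0^{tw_0}\pi_r(x)x^{-1-\alpha}dx\ge\frac{\alpha t^\alpha}{4}\frac{\Gamma(r-\alpha)}{r!}\ge cn^\alpha r^{-2}.$$
Since $h_n$ is bounded and vanishes above $n^\delta$,
$$\sum_{r>R}r^2|\Delta_r|\le Cn^\alpha\sum_{r>R}r^2\,n^{\delta r}/r!\to0 .$$
By the Hellinger bound for products of Poisson laws, the squared total variation distance for $(K_r)_{r\ge k}$ is at most
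$$\sum_{r\ge k}\big(\sqrt{\Phi_r}-\sqrt{\Phi'_r}\big)^2\le\sum_{k\le r\le R}\frac{\Delta_r^2}{\Phi_r}+\sum_{r>R}|\Delta_r|\le n^{2\delta+\alpha-\beta+o(1)}+o(1)\to0 .$$

It remains to treat $Z$ when $k\ge2$. By the two identities in (10), its means in the two cases, and likewise its variances, differ by at most
$$\sum_{r\ge k}r^2|\Delta_r|\le n^{2\delta+\alpha-\beta/2+o(1)}+o(1)=o(n^{\alpha/2}).$$
Split off part of $K_1$ to write $Z=Z_0+Z_1$. Here $Z_0$ is Poisson with the same mean $cn^\alpha$ in both cases, and $Z_1$ is an independent compound Poisson variable with jumps smaller than $k$.

We use the $L^1$ Berry–Esseen theorem (Chen et al., 2011, Chapter 4). It says that a sum of independent centered variables $\zeta_i$ with total variance $v$ is within Wasserstein distance $C\sum_i\mathbf E|\zeta_i|^3/v$ of $N(0,v)$. Dividing $Z_1$ into many independent identically distributed pieces and passing to the limit, we see that $Z_1$ is within distance $Ck$ of the normal law with its mean and variance.

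The two versions of $Z_1$ can therefore be coupled with mean absolute difference $o(n^{\alpha/2})$. A unit shift changes the law of $Z_0$ by $O(n^{-\alpha/2})$ in total variation. Hence the distance between the two laws of $Z$ tends to zero. ■

**Infinitely many scales.** In each of the two proofs below we specify functions $f_i$ and scales $\lambda$ to which Lemma 16 applies along a subsequence of sample sizes. We then choose $n_i$ in that subsequence inductively, and write $h_i,t_i,\lambda_i,x_i$ for the corresponding $h_n,t,\lambda,x_n$. We take $n_i$ so large that:

- $\sup_x|h_i(x)-f_i(x/\lambda_i)|$ and the distance in Lemma 17 are at most $1/i$;
- $h_i(t_i\,\cdot)$ and $f_i(t_i\cdot/\lambda_i)$ are supported in a compact interval $J_i\subset(0,w_0)$ that lies to the left of $J_{i-1}$ and of $x_{i-1}$;
- $x_i^\alpha\sum_{l<i}\int_{J_l}u^{-1-\alpha}du\le1/i$.

This is possible because the supports lie in $(0,n_i^{\delta-1}]$ and $x_n\to0$. In both proofs $h_i\ge-1/2$ for large $i$, and we start the index there. Let $\xi_i$ be independent fair bits, and put
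$$\psi(u):=1+\sum_i\xi_i\,h_i(t_iu).$$
By (10), $\int h_i(x)x^{-\alpha}dx=0$. So $\psi$ is admissible, and $\mathbf E[S-1]=\frac{\alpha}{1-\alpha}w_0^{1-\alpha}\le\eta/4$. Applying Lemma 17 conditionally on the other bits, we find that
$$\text{every guess of }\xi_i\text{ based on }\mathcal D_{n_i}\text{ is wrong with probability at least }\tfrac12-o(1). \tag{13}$$

**Proof [Theorem 5, negative half]** Suppose that (5) fails. By the uniform continuity noted after (4), we can choose $\beta>\alpha$, $\eta>0$ and $\bar y<1$ such that $\lambda:=(1+\eta)^2tx_n\le\bar y\rho$ along a subsequence. There $\epsilon_n\le e^2\gamma(\bar y)^{k-1}\to0$.

Take every $f_i$ equal to one function $f$ that satisfies (9), has $|f|\le1/4$, and equals a constant $c_0>0$ on $[(1+\eta)^{-2},1]$. Such an $f$ exists: the two linear conditions can be met on an interval further to the left, and the result can then be scaled down.

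We have $1/2\le\psi\le3/2$. Thus $V(u)\asymp u^{-\alpha}$, and $-uV'(u)/V(u)$ lies in $[\alpha/3,4\alpha]$ for almost every small $u$. By (12), $P\in\mathcal E_\alpha$ almost surely.

The event $S\le1+\eta$ has probability at least $3/4$. On it, $t_iSx_i/\lambda_i=S/(1+\eta)^2$ lies in $[(1+\eta)^{-2},(1+\eta)^{-1}]$. So (12) and the choice of $n_i$ give
$$(Sx_i)^\alpha\,\nu(x_i)=1+\xi_i\,c_0\Big(1-\frac{S^\alpha}{(1+\eta)^{2\alpha}}\Big)+o(1).$$
The coefficient of $\xi_i$ is at least $c_1:=c_0(1-(1+\eta)^{-\alpha})>0$.

Suppose that $\hat\nu_n$ were consistent on $\mathcal E_\alpha$. Guess $\xi_i=1$ when
$$(x_i\Pi_{n_i}/t_i)^\alpha\,\hat\nu_{n_i}>1+c_1/2 .$$
By dominated convergence over the random $P$, this guess is wrong with probability at most $1/4+o(1)$. This contradicts (13). ■

**Proof [Theorem 6, negative half]** Take $\beta=\eta=1$ and $x_n=1/N_n$. If (6) fails, then by (4) we have $nx_n/\rho\to0$ along a subsequence. Define
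$$\varphi_i(v):=\Big(i-\frac{|\log v+i^2|}{i}\Big)_+,\qquad f_i(v):=\frac{\varphi_i(v)-6\cdot2^{-\alpha}\varphi_i(2v)+8\cdot4^{-\alpha}\varphi_i(4v)}{(1-2^{1-\alpha})(1-2^{2-\alpha})}.$$
The function $\varphi_i$ is supported in $[e^{-2i^2},1]$, equals $i$ at $e^{-i^2}$, and has slope at most $1/i$ in $\log v$. Condition (9) holds because $1-6\cdot2^{-m}+8\cdot4^{-m}=0$ for $m=1,2$. The three coefficients in $f_i$ sum to one, so $\sup|f_i-\varphi_i|=O(1/i)$.

Take $\lambda=e^{i^2}tx_n$. For each fixed $i$ we have $y_n\to0$ and $\epsilon_n\le e^2y_n^{1-\alpha}\to0$, so the construction applies.

As $u\downarrow0$ we have $\psi(u)=\psi_0(u)+o(1)$, where
$$\psi_0(u):=1+\sum_i\xi_i\,\varphi_i(t_iu/\lambda_i).$$
The function $\psi_0$ is at least one, and its slope in $\log u$ tends to zero, so it is slowly varying. Karamata's theorem gives $V(u)\sim u^{-\alpha}\psi_0(u)$, and hence $P\in\mathcal R_\alpha$ almost surely. Since $\psi_0(x_i)=1+i\xi_i$, Equations (2) and (12) show that almost surely, with $N=N_{n_i}$,
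$$M_{N,r}\sim\frac{\alpha\Gamma(r+1-\alpha)}{r!\,S^\alpha}\,N^{\alpha-1}(1+i\xi_i).$$

Guess $\xi_i=1$ when $\hat M_{n_i}>\sqrt i\,N^{\alpha-1}$. Outside an event of vanishing probability, this guess is right whenever $\hat M_{n_i}/M_{N,r}\in[i^{-1/3},i^{1/3}]$. By (13), the ratio falls outside this interval with probability at least $1/2-o(1)$. The reverse Fatou lemma gives
$$\mathbf E\Big[\limsup_i\ \Pr\big\{\hat M_{n_i}/M_{N,r}\notin[i^{-1/3},i^{1/3}]\ \big|\ P\big\}\Big]\ge\tfrac12 .$$
So the upper limit is at least $1/2$ for some $P\in\mathcal R_\alpha$. ■

**Proof [Corollary 7]** Parts (i) and (ii) are Theorem 6 with $N_n=n$ and with $k_n=1$. Part (iii) is Theorem 5 with $x_n=m_n/n$, combined with Lemma 15. ■

### B.2. Proofs of Section 4

**Proof [Theorem 8]** We may assume that the maximum in (8) equals one. Let $\tau_0=\cot\theta$. On the upper half-plane, define
$$\Lambda(\tau):=\log\frac{\tau_0+\tau}{\tau_0-\tau},\qquad z(\tau):=\rho\,\frac{\big(1+\tau\Lambda(\tau)/(2\theta)\big)^2}{1+\tau^2},$$
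with $0<\operatorname{Im}\Lambda<\pi$. Since $\Lambda(i)=2i\theta$, the numerator has a zero of order at least two at $i$. So $z$ is analytic, $z(i)=0$, and $G\circ z$ vanishes to order at least $k$ at $i$.

The function $G\circ z$ is bounded. Away from $\pm\tau_0$ this holds because $z$ is bounded, including near infinity, where $\Lambda\to i\pi$. Near $\pm\tau_0$, a square root of $z$ has the form $A_1+A_2\Lambda$, with $A_1,A_2$ analytic and real on the real axis. Its imaginary part is $O(1+|\Lambda|\operatorname{Im}\tau)=O(1)$, and (7) applies.

For $0<s<1$, the Poisson–Jensen inequality now gives
$$\log|G(z(is))|\le k\log\frac{1-s}{1+s}+\int_{\mathbb R}\log|G(z(\tau))|\,\frac{s\,d\tau}{\pi(s^2+\tau^2)}. \tag{14}$$

*The range $|\tau|>\tau_0$.* Here $\operatorname{Im}\Lambda=\pi$, so by (3)
$$2(\operatorname{Im}\sqrt z)^2=\frac{\rho\pi^2\tau^2}{2\theta^2(1+\tau^2)}=\frac L2\,\frac{\tau^2\sec^2\theta}{1+\tau^2}.$$
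We use (7), $\|g\|\le e^{L/2}$ and $s^2+\tau^2\ge\tau^2$. This range contributes at most
$$\frac{sL}{\pi}\int_{\cot\theta}^\infty\Big(\frac1{\tau^2}+\frac{\sec^2\theta}{1+\tau^2}\Big)d\tau=\frac{sL}{\pi}\big(\tan\theta+\theta\sec^2\theta\big)=2ks .$$

*The range $|\tau|<\tau_0$.* Put $u=|\tau|/\tau_0$. Then $\tau\Lambda/(2\theta)=|\tau|\operatorname{artanh}(u)/\theta\ge\tau^2$. So $z$ is real and at least $\rho$, and $\log|G(z)|\le q\log(z/\rho)$.

We have $\operatorname{artanh}u\le u/(1-u^2)$. We also have $|\tau|u/\theta\le2(1+\tau^2)$, using $\tan\theta\le4\theta/\pi$ if $\theta\le\pi/4$, and $u<1$ otherwise. Therefore
$$z/\rho\le9(1+\tau^2)/(1-u^2)^2 .$$
The integral of $\log(1+\tau^2)$ against the kernel in (14) is at most its value at $s=1$, which is finite. The kernel is also at most $d\tau/(2\pi|\tau|)$, so the integral of $-\log(1-u^2)$ is bounded by an absolute constant. This range thus contributes at most $q\log C$.

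Combining the two ranges,
$$|G(z(is))|\le C^q\Big(\frac{1-s}{1+s}\,e^{2s}\Big)^k=C^q\,\gamma\Big(\frac{1-s}{1+s}\Big)^k .$$
Finally,
$$\frac{z(is)}{\rho}=\frac{\big(1-s\arctan(s\tan\theta)/\theta\big)^2}{1-s^2}\ge\frac{1-s}{1+s}.$$
The left side is continuous in $s$, and tends to $1$ as $s\to0$ and to $0$ as $s\to1$. Choose $s$ so that it equals $y$, and use the monotonicity of $\gamma$. ■

**Proof [Theorem 9]** Put
$$b:=2\sqrt L\sec\theta,\qquad\omega:=b\sqrt\rho=\frac{2L}{\pi}\theta\sec^2\theta,\qquad Q(\phi):=\Big(\frac{b^2\sin^2\phi}{8}-\frac L2\Big)_+ .$$
By (3), $\sec^2\theta\le\max\{2,8k/L\}$. Hence $b^2\le32(k+L)$, and $\tan\theta\le\sqrt{8k}$ because $L\ge1$. The function $Q$ vanishes for $|\phi|\le\pi/2-\theta$.

*Step 1: the damping factor.* On the upper half-plane, let
$$U(\tau):=\exp\Big(\frac{2i\tau}{\pi}\int_{\cot\theta}^\infty\frac{Q(\arctan u)}{u^2-\tau^2}\,du\Big).$$
The real part of the exponent is minus the Poisson integral of the even function $Q\circ\arctan$. So $|U|\le1$, and the boundary values satisfy $|U(\tan\phi)|=e^{-Q(\phi)}$ almost everywhere.

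The map $\tau\mapsto(1+i\tau)/(1-i\tau)$ sends the half-plane onto the unit disc, and sends $\tan\phi$ to $e^{2i\phi}$. Hence the Fourier series of
$$E(\phi):=e^{2ik\phi}\,U(\tan\phi)$$
contains only the terms $e^{2im\phi}$ with $m\ge k$.

For real $\tau$ with $|\tau|\tan\theta\le1/2$, the formula for $U$ gives $U(\tau)=\exp\big(i\Delta\tau(1+O(\tau^2\tan^2\theta))\big)$, where
$$\Delta=\frac2\pi\int_{\pi/2-\theta}^{\pi/2}\frac{Q(\phi)}{\sin^2\phi}\,d\phi=\frac L\pi\big(\theta\sec^2\theta-\tan\theta\big).$$
Comparing with (3), we obtain $0\le\Delta\le2k$ and the identity
$$2k+\Delta=\omega. \tag{15}$$
Thus $2k\le\omega\le4k$. For bounded $v$ we have $\tan(v/\omega)\tan\theta=O(k^{-1/2})$. So as $k\to\infty$,
$$E(v/\omega)\to e^{iv}\quad\text{locally uniformly in }v\text{, and uniformly in }L\ge1. \tag{16}$$

*Step 2: the filter.* Let $F$ be smooth with compact support in $(1,\infty)$, and let $\check F(v):=\int F(1+u)e^{iuv}\,du$. Then
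$$\int e^{iuv}\check F(v)\,dv=2\pi F(1-u), \tag{17}$$
which vanishes for $u\ge0$. Define
$$G(x):=\frac1\pi\operatorname{Re}\int_{\mathbb R}\cos\big(b\sqrt x\,\sin(v/\omega)\big)\,E(v/\omega)\,\check F(v)\,dv .$$
Since $e^{b^2\sin^2\phi/8}|E(\phi)|\le e^{L/2}$, Lemma 12 shows that $G$ is the response of a sequence with
$$\|g\|\le C(1+b)\,e^{L/2}\,\|\check F\|_1. \tag{18}$$

For $m<k$, the bounded periodic function $\sin^{2m}(\phi)E(\phi)$ has only nonnegative frequencies. Applying (17) to its Fejér means and using dominated convergence, we see that the coefficient of $x^m$ in $G$ vanishes. So $g$ is a $k$-filter. Taylor's bound for the cosine also gives
$$|G(y\rho)|\le\|\check F\|_1\frac{(\omega^2y)^k}{(2k)!}\le\|\check F\|_1\,(4e^2y)^k. \tag{19}$$

*Step 3: the limit.* Consider the image of the measure $E(v/\omega)\check F(v)\,dv$ under $v\mapsto\omega\sin(v/\omega)$. On bounded intervals this map tends to the identity in $C^1$, and (16) holds. The tails are uniformly small, because $|E|\le1$ and $\check F$ is integrable. So the image measure converges in total variation to $e^{iv}\check F(v)\,dv$. By (17), uniformly in $y\ge0$ and $L\ge1$,
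$$G(y\rho)\to\frac1\pi\int\cos(v\sqrt y)\,e^{iv}\check F(v)\,dv=F(\sqrt y)+F(-\sqrt y)=F(\sqrt y). \tag{20}$$

Now choose such functions $F_l$, $l\ge2$, with $0\le F_l\le1$ and $F_l=1$ on $[1+1/l,l]$. Let $l=l(k)\to\infty$ so slowly that, for large $k$, $\|\check F_l\|_1\le k$ and the error in (20) is at most $1/l$. Let $g^{k,L}$ be the resulting filter, and set it to zero for the finitely many remaining $k$. Then (18) gives the norm bound, while (19) and (20) give the soft step property. ■

### B.3. Proofs of Section 5

In each proposition, the choice between (a) and (b) depends only on $n$, so we treat the two sets of sample sizes separately. The filter in (b) depends on the data only through the integer $\hat L\le1+\log n$, so Lemma 13 applies to it. All statements below hold almost surely.

**Proof [Proposition 10]** In case (a), Equations (4) and (5) give $nx_n\ge(1-o(1))k$. So $m\sim nx_n$, and Lemma 15 gives $\hat\nu_n\sim\nu(m/n)\sim\nu(x_n)$.

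In case (b), Lemma 15 gives $K_{n,\ge k}\sim\kappa_n\sim\nu(k/n)=n^{\alpha+o(1)}$. Hence $\hat L\sim\alpha\log n$, and by (5)
$$\rho(k,L)=\max\{nx_n,\rho(k,\hat L)\}\sim nx_n .$$
Theorem 9 and Lemma 14, applied along the sample path, show that
$$\sum_jG^{k,L}(n'p_j)\sim\nu\big(\rho(k,L)/n'\big)\sim\nu(x_n).$$
Since $k\le\log^2n$, Lemma 13 bounds the deviation of $\hat\nu_n$ from this sum by
$$C(\log n)^5e^{\hat L/2}\sqrt{\kappa_n}\le C(\log n)^5e^{-\frac12\sqrt{\log n}}\,\nu(k/n).$$
This is $o(\nu(x_n))$, because $x_n<k/n$. ■

**Proof [Proposition 11]** Lemma 15 gives $\hat\alpha\to\alpha$. We will show that $Nx'\asymp1$ and $\hat\nu\sim\nu(x')$. The convergence that defines $\mathcal R_\alpha$ is locally uniform in $c$, so these two facts give $(Nx')^{\hat\alpha}\hat\nu\sim\nu(1/N)$. Equation (2) then finishes the proof.

In case (a), either $m=\lceil n/N\rceil\ge\log n$, or $m=k\ge\log n$ and (6) gives $k=O(n/N)$. In both situations $Nx'\asymp1$, and Lemma 15 applies.

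In case (b), $k<\log n$ and $n/N<\log n$. From $K_{n,\ge m_0}\le K_{n,\ge k}\le K_{n,\ge1}$, Lemma 15 and Proposition 3, we get $\hat L\sim\alpha\log n$. Then (6) gives $k^2/\hat L=O(n/N)$, so $Nx'\asymp1$. Moreover $\lambda$ and $1/\lambda$ are $O(\log n)$, so $\nu(x')=n^{\alpha+o(1)}$.

*Fluctuations.* The function $\sin^{2k}$ is a cosine polynomial with frequencies at most $2k$, whose coefficients have absolute sum one. Also $c_k:=4^k/\binom{2k}{k}\le2\sqrt k$. Apply Lemma 12 with $b=4k/\sqrt\lambda$, so that $b^2/8\le\hat L/4$. It shows that $g$ exists and $\|g\|\le n^{\alpha/4+o(1)}$. It is a $k$-filter because $H_k(y)=O(y^k)$ at the origin.

By Proposition 3, $\kappa_n\le1+\sum_j\min\{1,np_j\}=n^{\alpha+o(1)}$. Lemma 13 therefore gives
$$\Big|Y_n(g)-\sum_jH_k(p_j/x')\Big|\le n^{3\alpha/4+o(1)}=o(\nu(x')).$$

*Mean.* Let $W(u):=c_k\int_0^u\sin^{2k}s\,ds$. This function is increasing, and $W(u+\pi)=W(u)+\pi$. We have
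$$H_k(y)=\frac{W(2\sqrt y)-W(\sqrt y)}{\sqrt y}.$$
So $|H_k(y)-1|\le\pi/\sqrt y$, and the variation of $H_k$ on any compact subinterval of $(0,\infty)$ is bounded uniformly in $k$. For $y\le1/16$ we also have $H_k(y)\le2\sqrt k\,(4y)^k\le8y$.

Thus $0\le H_k(y)\le C\min\{y,1\}$, and $H_k(y)\ge1/2$ for $y\ge4\pi^2$. It follows that the functions $I_k$ are bounded away from zero and equicontinuous on compact subsets of $(0,1)$.

Now split $\sum_jH_k(p_j/x')/\nu(x')$ according to the value of $y=p_j/x'$. By Proposition 3 and regular variation, the ranges $y<\eta$ and $y>1/\eta$ contribute at most $C(\eta^{1-\alpha}+\eta^\alpha)+o(1)$, with $C$ depending on $\alpha$. The same bound holds for the corresponding parts of $I_k(\alpha)$.

On $[\eta,1/\eta]$ we have $\nu(yx')/\nu(x')\to y^{-\alpha}$ uniformly. Integrating by parts and using the bound on the variation, this range contributes
$$\int_\eta^{1/\eta}H_k(y)\,\alpha y^{-1-\alpha}\,dy+o(1),$$
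uniformly in $k$. Letting $\eta\to0$, we conclude that
$$\sum_jH_k(p_j/x')\sim I_k(\alpha)\,\nu(x')\sim I_k(\hat\alpha)\,\nu(x').$$
Hence $\hat\nu\sim\nu(x')$. ■
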